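# Optimality of threshold policies in ergodic sediment management with state-dependent outflow and model ambiguity

Claude

*Autonomous unpublished manuscript*

**(Running title: ergodic threshold replenishment)**

**Abstract** Long-run replenishment of river sediment at Poisson observation times leads to a non-local ergodic Hamilton–Jacobi–Bellman (HJB) equation. Yoshioka, Tsujimura and Yaegashi solved it for stable jumps, one matching outflow rate, and replenishment of an empty storage only. We prove unique solvability and optimality for every infinite-activity subordinator and every continuous one-sided Lipschitz outflow rate, allowing replenishment at any level and an ambiguous observation intensity. We then study the threshold policy that they found numerically, assuming that the mean loss rate $m$ is non-decreasing in the storage. If the Lévy density $n$ is log-convex, a threshold policy is optimal for all costs, capacities, observation intensities and degrees of ambiguity if and only if $m'/n$ is non-decreasing. If instead the outflow rate is constant, the criterion is log-convexity of the Lévy tail. Their stable model satisfies the first criterion. Under either criterion, the problem without ambiguity reduces to one scalar equation.

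## 1. Introduction

We study the shape of optimal policies in an ergodic control model of river management. Sediment stored below a dam is removed by base flows and floods. A manager inspects the storage at Poisson times and may replenish it, paying a fixed and a proportional cost. The time during which the storage is empty is penalized.

The model is due to Yoshioka, Tsujimura and Yaegashi [1]. Their Theorem 1 identifies the unique effective Hamiltonian and an optimal control under four restrictions: the jumps are $\alpha$-stable, the outflow rate is $\mu x^{1-\alpha}$, only an empty storage may be replenished, and there is no ambiguity. When replenishment is allowed at any level, their computations suggest that a threshold policy is optimal and that the threshold increases with ambiguity aversion [1, Section 4]. Neither observation is proved there.

Threshold optimality has been proved for discounted versions with uniformly distributed compound Poisson jumps [2] or a constant deterministic outflow [3]. Both results require an algebraic system to be uniquely solvable, which is checked for small costs. A later ergodic model with ambiguity is verified under regularity assumptions, and its policies are computed numerically [4]. Barrier policies are optimal for Lévy processes controlled at Poisson times when the running cost is convex and there is no fixed cost [5, 6]. Both conditions fail here.

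Inventory theory covers a neighboring problem. With a constant outflow, freely chosen amounts and no ambiguity, the observed storage is a lost-sales inventory with a lump-sum shortage penalty [7, 8]. In that special case our sufficiency result is close to Veinott's theory of quasi-convex costs [9] combined with Shanthikumar's theorem on decreasing failure rates [10]. This reduction is not available for a state-dependent outflow, compulsory full replenishment, or ambiguity. Log-convex kernels are also a classical source of monotonicity for Volterra equations [11], and log-convex Lévy tails yield quasi-convexity in dividend problems [12, 13]. We borrow that idea.

The objective of this paper is to remove the four restrictions and to determine when a threshold policy is optimal. **Theorem 1** removes the restrictions and adds uniqueness of the potential. Its proof combines the standard span contraction [14] with the standard doubling of variables [15]. **Theorem 2** is the main result. For a non-decreasing mean loss rate, it gives a necessary and sufficient condition for threshold optimality in two classes of models: log-convex Lévy densities with a general outflow, and general Lévy measures with a constant outflow. Under this condition we also solve the ambiguity-neutral problem exactly and, for full replenishment, prove that the threshold is monotone in ambiguity aversion. Both numerical observations of [1] therefore hold in their stable model. The first can fail for other non-decreasing outflow rates.

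Section 2 sets up the model and solves the HJB equation. Section 3 treats threshold policies. Section 4 gives the exact solution and the parameter dependence, and Section 5 concludes. The **Propositions** are proved in **Appendix A**.

## 2. Mathematical model

### 2.1 Stochastic process model

The storage takes values in $D=[0,\ell]$, where the capacity $\ell\in(0,1]$ is a parameter ($\ell=1$ in [1]). Without interventions it follows

$$dY_t=-S(Y_t)\chi_{\{Y_t>0\}}\,dt-\min\{dL_t,Y_{t-}\},\qquad Y_0=x, \tag{1}$$

where $\chi$ denotes an indicator. We write $\chi_0(x)=\chi_{\{x=0\}}$ and assume the following throughout.

- **(A1)** $L$ is a driftless subordinator whose Lévy measure $\nu$ has infinite mass.
- **(A2)** $S\in C([0,1])$ is non-negative, and $S(x)+Kx$ is non-decreasing for some $K\ge0$.

Assumption (A2) covers all non-negative $S$ that are Lipschitz, or continuous and non-decreasing. By **Lemma 1** in Appendix A, (1) has a path-wise unique solution $Y^x$. Its depletion time $\zeta^x$ is at most the passage time of $L$ above 1, so it has finite mean. Set

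$$\mathcal Ug(x)=\mathbb E\int_0^{\zeta^x}g(Y^x_t)\,dt,\qquad U(x)=\mathbb E\zeta^x .$$

Observations occur at the jump times $\tau_1<\tau_2<\cdots$ of an independent Poisson process $N$ with intensity $\Lambda>0$. The controlled storage $X$ follows (1) between observations, and $X_{\tau_j}=X_{\tau_j-}+\eta_j$ with $\eta_j\in\Xi(X_{\tau_j-})$. We consider three ranges:

$$\Xi_1(x)=\{0,\ell-x\},\qquad \Xi_2(x)=\{0,\ell\chi_0(x)\},\qquad \Xi_3(x)=[0,\ell-x].$$

The first two are those of [1]. A control $\bar\eta=(\eta_j)$ is admissible if each $\eta_j$ is $\mathcal F_{\tau_j}$-measurable, where $(\mathcal F_t)$ is the usual filtration of $(L,N)$. Our optimal controls use only the current observation, so they are also admissible in the sense of [1]. Replenishment costs $\Gamma(\eta)=c\eta+d\chi_{\{\eta>0\}}$ with $c,d>0$.

Ambiguity is modeled as in [1, 16]. Nature chooses a positive bounded predictable process $a$. Let $\mathbb E^a$ be the expectation under the density $\exp\{\int_0^T\ln a_t\,dN_t-\Lambda\int_0^T(a_t-1)dt\}$. By Girsanov's theorem [17, Chapter III], $N$ then has intensity $\Lambda a_t$, while $L$ remains an $(\mathcal F_t)$-Lévy process with the same law. For an ambiguity aversion $\gamma>0$, the objective is

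$$\phi(x,\bar\eta,a)=\liminf_{T\to\infty}\frac1T\,\mathbb E^a\Big[\int_0^T\chi_0(X_t)dt+\sum_{\tau_j\le T}\Gamma(\eta_j)-\frac\Lambda\gamma\int_0^T(a_t\ln a_t-a_t+1)dt\Big]. \tag{2}$$

The case $\gamma=0$ means that $a\equiv1$ and the last term is absent. A control is optimal if it minimizes $\sup_a\phi$.

### 2.2 HJB equation

Functions on $D$ are extended by $\psi(x)=\psi(0)$ for $x<0$. Let $k(x)=\nu([x,\infty))$, which is integrable on $(0,1)$. Set $\mathcal A\psi(0)=0$ and, for $x>0$,

$$\mathcal A\psi(x)=S(x)\psi'(x)+\int_0^\infty\{\psi(x)-\psi(x-z)\}\nu(dz)=S(x)\psi'(x)+\int_0^xk(x-y)\psi'(y)\,dy. \tag{3}$$

The second form holds for absolutely continuous $\psi$. Further, set

$$\mathcal M\psi(x)=\min_{\eta\in\Xi(x)}\{\psi(x+\eta)+\Gamma(\eta)\},\qquad F(s)=\frac\Lambda\gamma\big(1-e^{-\gamma s^+}\big),$$

where $s^\pm=\max\{\pm s,0\}$, and $F(s)=\Lambda s^+$ if $\gamma=0$. The HJB equation, which contains both (6) and (34) of [1], is

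$$H+\mathcal A\Phi+F(\Phi-\mathcal M\Phi)=\chi_0\quad\text{in }D. \tag{4}$$

***Definition 1*** *For $\psi\in C(D)$, we say that $\mathcal A\psi\le g$ in the viscosity sense if $0\le g(0)$ and*

$$S(x)\varphi'(x)+\int_{(0,\delta)}\{\varphi(x)-\varphi(x-z)\}\nu(dz)+\int_{[\delta,\infty)}\{\psi(x)-\psi(x-z)\}\nu(dz)\le g(x)$$

*whenever $0<\delta<x\le\ell$, $\varphi\in C^2(D)$, and $x$ maximizes $\psi-\varphi$ on $(x-\delta,x+\delta)\cap D$. The relation $\mathcal A\psi\ge g$ is defined symmetrically. A pair $(h,\psi)\in\mathbb R\times C(D)$ is a viscosity sub-solution (super-solution) of (4) if $\mathcal A\psi\le\chi_0-h-F(\psi-\mathcal M\psi)$ (respectively $\ge$). It is a viscosity solution if it is both.*

This is the definition of [1] with the compensators cancelled and the source term at $x=0$ included. Since $S\geq0$, a point-wise solution in $C(D)\cap C^1((0,\ell])$ is a viscosity solution.

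### 2.3 Verification and comparison results

In this sub-section, $\Xi$ is any of the three ranges and $\gamma\ge0$.

***Proposition 1*** *Equation (4) has exactly one viscosity solution $(H,\Phi)$ with $\Phi(0)=0$. Every sub-solution has $h\le H$, and every super-solution has $h\ge H$. With $r=\Phi-\mathcal M\Phi\ge0$, we have*

$$\Phi=-\mathcal U[H+F(r)]. \tag{5}$$

Define the regret of an action by $\mathcal R(x,\eta)=\Phi(x+\eta)+\Gamma(\eta)-\mathcal M\Phi(x)\ge0$. A feedback control has the form $\eta_j=\eta(X_{\tau_j-})$ for a Borel function $\eta$.

***Proposition 2*** *There is a feedback control $\eta^*$ with $\mathcal R(x,\eta^*(x))\equiv0$. For any such control and $a^*_t=e^{-\gamma r(X_{t-})}$,*

$$\phi(x,\eta^*,a)\le H\le\phi(x,\bar\eta,a^*)\quad\text{for all }x,\bar\eta,a.$$

*If $\gamma=0$, a feedback control $\eta$ has cost strictly above $H$ whenever $\mathcal R(y,\eta(y))$ has a positive lower bound on $\{0\}$ or on a non-empty open sub-interval of $(0,\eta(0))$.*

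For $\Xi_2$ we have $r=0$ on $(0,\ell]$, so (5) gives $\Phi=-HU$. Evaluating (4) at 0 then determines $H$. We obtain the following theorem.

***Theorem 1*** *Assume (A1)–(A2). For each of $\Xi_1,\Xi_2,\Xi_3$ and each $\gamma\ge0$, the effective Hamiltonian $H$ and the normalized potential $\Phi$ exist and are unique. Moreover, $H=\inf_{\bar\eta}\sup_a\phi(x,\bar\eta,a)$ for every $x\in D$, and $\eta^*$ is optimal. For $\Xi_2$, with $\kappa=U(\ell)$, the constant $H$ is the unique root of*

$$H+F(\kappa H-c\ell-d)=1.$$

*In that case it is optimal to replenish at 0 if $c\ell+d\le\kappa$, and never otherwise.*

***Remark 1*** For $\Xi_2$, $\gamma=0$ and $\ell=1$, we get $H=(1+\Lambda\min\{c+d,\kappa\})/(1+\Lambda\kappa)$. Thus the formula of [1] holds for all our dynamics once $\kappa$ is read as a mean depletion time.

***Remark 2*** For $\Xi_1$ or $\Xi_3$ with $\gamma=0$ and $H<1$, the function $r$ is continuous and $r(0)>0$. Since $\mathcal R(y,0)=r(y)$, **Proposition 2** shows that waiting for depletion is strictly sub-optimal.

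## 3. Threshold policies

### 3.1 Conditions on the dynamics

From now on, $\Xi$ is $\Xi_1$ or $\Xi_3$. A threshold policy is a feedback control

$$\eta(x)=(\hat x-x)\chi_{\{x\in I\}},\qquad I=[0,\bar x)\text{ or }[0,\bar x],\qquad 0\le\bar x\le\hat x\le\ell, \tag{6}$$

with $\hat x=\ell$ in the case of $\Xi_1$. This includes the null control and the policy (30) of [1].

The mean loss rate is $\mathcal A$ applied to the identity function:

$$m(0)=0,\qquad m(x)=S(x)+\int_0^xk(y)\,dy\quad(0<x\le1).$$

A function $q$ is quasi-convex if $q(y)\le\max\{q(x),q(z)\}$ whenever $x<y<z$. We use three conditions.

- **(M)** $m$ is non-decreasing. This holds whenever $S$ is non-decreasing.
- **(Q)** For every $\theta>0$, the function $k+\theta m$ is quasi-convex on $(0,1]$.
- **(Q\*)** For every $b\in(0,1)$ and every non-negative $w\in C([0,b])$, the function $m(x)+\int_0^bk(x-y)w(y)\,dy$ is quasi-convex on $(b,1]$.

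Under (M), we show that (Q) is necessary and (Q\*) is sufficient for threshold optimality at all parameter values. The gap between them closes in two cases.

- **Case I:** $\nu$ has a positive log-convex density $n$ on $(0,1)$. Here **(C)** is the condition that $m$ is locally absolutely continuous on $(0,1)$ and $m'/n$ has a non-decreasing version.
- **Case II:** $S$ is constant, possibly zero. Here **(C)** is the condition that $k$ is positive and log-convex on $(0,1]$.

***Proposition 3*** *Assume (M). In Cases I and II, (Q) is equivalent to (C), and (C) implies (Q\*).*

### 3.2 Optimality and its converse

Set $V(x)=\Phi(x)+cx$. Let $\hat x=\ell$ for $\Xi_1$, and let $\hat x$ be the largest minimizer of $V$ for $\Xi_3$. Define

$$W=V-V(\hat x)-d,\qquad \bar x=\min\{x\in D:W(x)\le0\}. \tag{7}$$

***Proposition 4*** *Assume (M) and (Q\*), and let $\gamma\ge0$. Then $V$ is quasi-convex. The function $r$ is non-increasing, equals $W$ on $[0,\bar x)$, and vanishes elsewhere. The policy (6) with $I=[0,\bar x)$ is optimal. If $\bar x>0$, so is the one with $I=[0,\bar x]$.*

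***Proposition 5*** *Assume that (M) holds and (Q) fails. Then there are $\ell\in(0,1]$ and $c,d,\Lambda>0$ such that, for $\gamma=0$, no threshold policy is optimal, either for $\Xi_1$ or for $\Xi_3$.*

**Propositions 3–5** give the main theorem.

***Theorem 2*** *Assume (A1)–(A2), (M), and Case I or II. For each of $\Xi_1$ and $\Xi_3$, the following are equivalent.*

1. *A threshold policy is optimal for all $\ell\in(0,1]$, $c,d,\Lambda>0$ and $\gamma\ge0$.*
2. *A threshold policy is optimal for all $\ell\in(0,1]$ and $c,d,\Lambda>0$ when $\gamma=0$.*
3. *Condition (C) holds.*

***Remark 3*** Let $n(z)=\lambda z^{-1-\alpha}e^{-\beta z}$ with $\lambda>0$, $\alpha\in[0,1)$, $\beta\ge0$ and $\alpha+\beta>0$. Let $S(x)=\mu x^s$ with $\mu,s\ge0$. Then

$$\frac{m'(x)}{n(x)}=\frac{\mu s}\lambda x^{s+\alpha}e^{\beta x}+\int_0^\infty\frac{n(x+z)}{n(x)}\,dz$$

is non-decreasing. Threshold policies are therefore optimal for stable, tempered stable and gamma jumps with any such outflow. The model of [1] is $\beta=0$, $s=1-\alpha$.

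***Remark 4*** For stable jumps and $S(x)=\min\{x,1/2\}$, the ratio $m'/n$ jumps downward at $1/2$. Threshold policies therefore fail for some parameter values. Dividing the storage by $\ell$ gives a counterexample with unit capacity, stable jumps and a non-decreasing Lipschitz outflow rate.

## 4. Exact solution and parameter dependence

### 4.1 Exact solution

Let $E=\{\ell\}$ for $\Xi_1$ and $E=D$ for $\Xi_3$. Define two functions on $D$ that involve only the uncontrolled dynamics:

$$G(x)=\mathbb E\big[(\chi_0+cm)(Y^x_{\tau_1})\big],\qquad J(b)=\max_{y\in E}\big\{\mathcal U[G(\cdot\wedge b)](y)-cy\big\}-\frac{1-G(b)}\Lambda .$$

***Proposition 6*** *Assume (M), (Q\*) and $\gamma=0$. Then*

$$\bar x=\min\{b\in D:J(b)\le d\},\qquad H=G(\bar x),\qquad \Phi=-\mathcal U[G(\cdot\wedge\bar x)], \tag{8}$$

*and $\hat x$ attains the maximum in $J(\bar x)$. We have $H<1$ if and only if $d<\max_{y\in E}\{U(y)-cy\}$, and then $\bar x$ is the smallest root of $J=d$.*

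*For $\nu(dz)=\lambda z^{-1-\alpha}dz$ and $S(x)=\mu x^{1-\alpha}$ with $0<\alpha<1$, set $\omega(s)=\mu s+\lambda\alpha^{-1}sB(s,1-\alpha)$, where $B$ is the beta function. Then*

$$G(x)=\sum_{j\ge0}(-\Lambda x^\alpha)^j\Big\{\frac1{\prod_{i=1}^j\omega(i\alpha)}+\frac{c\Lambda x}{\prod_{i=1}^j\omega(1+i\alpha)}\Big\},\qquad \mathcal U[y^s](x)=\frac{x^{s+\alpha}}{\omega(s+\alpha)}\quad(s\ge0). \tag{9}$$

The moments in (9) determine $\mathcal U$. Products of this form are familiar from exponential functionals of subordinators [18]. Taking $s=0$ gives the constant of [1] in closed form: $\kappa=(\mu\alpha+\lambda\pi/\sin\pi\alpha)^{-1}$.

### 4.2 Dependence on model ambiguity

The next result proves the monotonicity seen in Figure 5 of [1].

***Proposition 7*** *Assume (M), (Q\*) and $\Xi=\Xi_1$. Then $H$ and $\bar x$ are non-decreasing in $\gamma$ and non-increasing in $\Lambda$.*

## 5. Conclusions

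We extended the optimality and uniqueness theorem of [1] to all dynamics satisfying (A1)–(A2), with replenishment at any level and model ambiguity. For a non-decreasing mean loss rate, we characterized threshold optimality when the Lévy density is log-convex or the outflow is constant. Outside these two cases we have the necessary condition (Q) and the sufficient condition (Q\*), but no exact criterion. We have not addressed convergence of the finite difference scheme of [1].

## Appendix A

### A.1 Auxiliary lemmas

Let $\mathcal G=C(D)+\mathbb R\chi_0$ and

$$Pg(x)=\mathbb Eg(Y^x_{\tau_1})=\Lambda\int_0^\infty e^{-\Lambda t}\,\mathbb Eg(Y_t^x)\,dt .$$

The subscript $\varepsilon\geq0$ means that $S$ is replaced by $S+\varepsilon$. We use two consequences of (A1) from [19, Theorem 24.10 and Corollary 8.9]:

- The support of $L_t$ is $[0,\infty)$ for every $t>0$.
- If $x>0$ and $\nu(\{x\})=0$, then $t^{-1}\mathbb P(L_t\ge x)\to k(x)$ as $t\downarrow0$.

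The kernel $P(x,\cdot)$ is carried by $[0,x]$, and the first fact gives

$$P(x,\{0\})\ge\rho:=\mathbb P(L_{\tau_1}\ge1)>0. \tag{10}$$

***Lemma 1*** *Equation (1) has a path-wise unique solution, which is non-decreasing in $x$. For $g\in\mathcal G$ and $v=Pg/\Lambda$, the following hold.*

*(a) $v\in C(D)$, and $P_\varepsilon g\to Pg$ uniformly as $\varepsilon\downarrow0$.*

*(b) $v(Y_t)+\int_0^t(g-\Lambda v)(Y_s)ds$ is a martingale.*

*(c) $v$ is a viscosity solution of $\Lambda v+\mathcal Av=g$. It lies above every sub-solution and below every super-solution.*

*(d) Suppose $\min S>0$. Given $q\ge0$, $f\in C([0,b])$ and $u(0)$, the equation $qu+\mathcal Au=f$ on $(0,b]$ has a unique solution $u\in C^1([0,b])$. Moreover, $v\in C^1(D)$ and it satisfies its equation point-wise.*

*Proof.* Extend $S$ continuously to $\mathbb R$ by constants and consider

$$Z_t=x-\int_0^t\{S(Z_s)+\varepsilon\}ds-L_t .$$

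Carathéodory's theorem, applied to $Z+L$, gives a solution for each path. By (A2) and Gronwall's inequality, two solutions satisfy

$$|Z_t-\tilde Z_t|\le e^{Kt}\big(|x-\tilde x|+t|\varepsilon-\tilde\varepsilon|\big).$$

This gives uniqueness and the Markov property. It also gives order preservation, because $Z-\tilde Z$ is continuous. Any solution of (1) agrees with $Z$ before depletion and stays at 0 afterwards, so $Y=Z^+$.

(a) By (A1), $Z$ is almost surely strictly decreasing, so it equals 0 at most once. At all other times, $g(Z_t^+)$ is continuous at the given $(x,\varepsilon)$. Dominated convergence makes $P_\varepsilon g(x)$ jointly continuous, and compactness gives the uniform convergence.

(b) This is the usual consequence of the Markov property for a resolvent. We also note that, for $\varphi\in C^1(D)$, Itô's formula makes $\varphi(Y_t)+\int_0^t\mathcal A\varphi(Y_s)ds$ a martingale. Hence

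$$\varphi=P(\varphi+\mathcal A\varphi/\Lambda). \tag{11}$$

(c) Clearly $\Lambda v(0)=g(0)$. Let $x,\delta,\varphi$ be as in **Definition 1** for $\psi=v$, with $\varphi(x)=v(x)$. Using cut-off functions, choose uniformly bounded $\varphi_i\in C^1(D)$ such that $\varphi_i\ge v$ on $D$ and $\varphi_i=\varphi$ within distance $\delta/2$ of $x$. We can also arrange that $\varphi_i\to\varphi$ on $(x-\delta,x+\delta)\cap D$ and $\varphi_i\to v$ elsewhere. By (b),

$$\mathcal A\varphi_i(x)=\lim_{t\downarrow0}\frac{\varphi_i(x)-\mathbb E\varphi_i(Y_t^x)}t\le\lim_{t\downarrow0}\frac{v(x)-\mathbb Ev(Y_t^x)}t=g(x)-\Lambda v(x).$$

Letting $i\to\infty$ proves the sub-solution property. The super-solution property is symmetric.

Now let $u_1$ be a sub-solution and $u_2$ a super-solution, and suppose $M=\max(u_1-u_2)>0$. Let $(x,y)$ maximize $u_1(x)-u_2(y)-(x-y)^2/(2\sigma)$ on $D^2$. Along a sequence $\sigma\downarrow0$, we have $(x-y)^2/\sigma\to0$, and $x,y$ tend to a maximizer of $u_1-u_2$. That point is positive because $u_1(0)\le g(0)/\Lambda\le u_2(0)$.

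Since $|(x-z)^+-(y-z)^+|\le|x-y|$, maximality gives

$$u_1(x)-u_1(x-z)\ge u_2(y)-u_2(y-z)\quad(z>0).$$

Subtract the two viscosity inequalities for the quadratic test functions and let $\delta\downarrow0$ with $\sigma$ fixed. The integrals over $(0,\delta)$ vanish because $\int_0^1z\,\nu(dz)<\infty$. By (A2),

$$\Lambda\{u_1(x)-u_2(y)\}\le g(x)-g(y)+K(x-y)^2/\sigma .$$

Letting $\sigma\downarrow0$ gives $M\le0$, a contradiction.

(d) By (3), the equation for $w=u'$ is

$$S(x)w(x)+\int_0^x\{k(x-y)+q\}w(y)\,dy=f(x)-qu(0).$$

After division by $S$, the integral operator is a contraction on $C([0,b])$ in the norm $\sup e^{-px}|w(x)|$ for large $p$. This gives existence and uniqueness. Finally, take $q=\Lambda$, $f=g$ on $(0,\ell]$ and $u(0)=g(0)/\Lambda$. Then (11) gives $u=v$. □

***Lemma 2*** *Let $0\le b<\bar b\le\ell$, and let $u$ be constant on $(-\infty,b]$ and $C^1$ on $[b,\bar b]$. Suppose $\mathcal Au(x)+f(x,u(x))=0$ on $(b,\bar b]$, where $f:[b,\bar b]\times\mathbb R\to\mathbb R$ is non-decreasing in its second variable.*

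*(a) If $f$ is non-decreasing in $x$ and $f(b,u(b))\ge0$, then $u$ is non-increasing.*

*(b) If $f$ is non-increasing in $x$ and $f(b,u(b))\le0$, then $u$ is non-decreasing.*

*Proof.* (a) Suppose that $u(y)-u(x)$ has a positive maximum over $b\le x\le y\le\bar b$. Choose a maximizing pair with the smallest $y$. Then $x<y$ and $u'(y)\ge0$. Comparison with the pair $((x-z)\vee b,(y-z)\vee b)$ gives

$$u(y)-u(y-z)>u(x)-u(x-z)\quad(z>0).$$

If $x>b$, then $u'(x)=0$, so $\mathcal Au(y)>\mathcal Au(x)=-f(x,u(x))$. If $x=b$, then $\mathcal Au(y)>0\ge-f(x,u(x))$. In both cases $f(y,u(y))<f(x,u(x))$, contradicting the monotonicity of $f$.

(b) Apply (a) to $-u$ and $-f(x,-s)$. □

The next lemma is the key step. It shows that once a solution stops decreasing, it never decreases again.

***Lemma 3*** *Assume (M) and (Q\*), and let $0\le b_0<\bar b\le\ell$. Let $V\in C^1([0,\bar b])$ be non-increasing on $[0,b_0]$ and satisfy $\mathcal AV+f_0(V)=cm$ on $(b_0,\bar b]$, where $f_0$ is continuous and non-decreasing. Then there is $b\in[b_0,\bar b]$ such that $V$ is non-increasing on $[0,b]$ and non-decreasing on $[b,\bar b]$.*

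*Proof.* Let $b\ge b_0$ be the largest number such that $V$ is non-increasing on $[0,b]$. We may assume $b<\bar b$. Then $V'(b)\ge0$, with equality if $b>0$. Set

$$u=V-V(\cdot\wedge b),\qquad Q(x)=cm(x)+\int_0^bk(x-y)|V'(y)|\,dy\quad(x>b),$$

and extend $Q$ continuously to $b$. By (3), $\mathcal Au+f(x,u)=0$ on $(b,\bar b]$, where $f(x,s)=f_0(V(b)+s)-Q(x)$. Letting $x\downarrow b$ gives

$$f(b,0)=-S(b)V'(b)\le0,\quad\text{with equality if }b>0 .$$

Suppose that $Q$ is not non-decreasing on $[b,\bar b]$. Then $b>0$ by (M). By (Q\*), the continuous function $Q$ is quasi-convex, so it is non-increasing on some $[b,b']$ with $b'>b$. **Lemma 2(a)** makes $u$ non-increasing there, contradicting the choice of $b$.

Hence $Q$ is non-decreasing, and **Lemma 2(b)** finishes the proof. □

### A.2 Proof of Proposition 1

For $\psi\in C(D)$, the function $\mathcal M\psi$ belongs to $\mathcal G$, and it is continuous for $\Xi_1$ and $\Xi_3$. Define

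$$\mathcal T\psi=P\big[\psi+\{\chi_0-F(\psi-\mathcal M\psi)\}/\Lambda\big]\in C(D).$$

The map $(s,t)\mapsto s-F(s-t)/\Lambda$ is non-decreasing in both variables. The expression in square brackets is therefore monotone in $\psi$ and commutes with adding constants. Writing $\operatorname{osc}=\max-\min$ and using (10), we obtain

$$\mathcal T\psi_1-\mathcal T\psi_2\le\max(\psi_1-\psi_2),\qquad \operatorname{osc}(\mathcal T\psi_1-\mathcal T\psi_2)\le(1-\rho)\operatorname{osc}(\psi_1-\psi_2). \tag{12}$$

Banach's theorem on $C(D)/\mathbb R$ gives a unique pair $(H,\Phi)$ with $\Phi(0)=0$ and $\mathcal T\Phi=\Phi+H/\Lambda$.

Apply **Lemma 1(c)** with $g=\chi_0-h+\Lambda\psi-F(\psi-\mathcal M\psi)$. It shows that $(h,\psi)$ is a viscosity solution if and only if $\psi+h/\Lambda=\mathcal T\psi$, which proves existence and uniqueness. It also shows that a sub-solution satisfies $\psi+h/\Lambda\le\mathcal T\psi$. By (12),

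$$\psi-\Phi+(h-H)/\Lambda\le\max(\psi-\Phi),$$

and evaluation at a maximizer gives $h\le H$. Super-solutions are treated symmetrically.

By **Lemma 1(b)**, the process

$$\Phi(Y_t)+\int_0^t\{\chi_0-H-F(r)\}(Y_s)\,ds \tag{13}$$

is a martingale. Stopping it at the integrable time $\zeta^x$ gives (5). □

The constant $\rho$ does not depend on $S$. Hence (12) and **Lemma 1(a)** also give

$$\sup|\Phi_\varepsilon-\Phi|\le\rho^{-1}\operatorname{osc}(\mathcal T_\varepsilon\Phi-\mathcal T\Phi)\to0\quad(\varepsilon\downarrow0). \tag{14}$$

### A.3 Proof of Proposition 2

Set $\eta^*=0$ on $\{r=0\}$. Elsewhere, let $x+\eta^*(x)$ be $\ell$ for $\Xi_1$ and $\Xi_2$, and the smallest minimizer of $\Phi(y)+cy$ on $[x,\ell]$ for $\Xi_3$. This minimizer is monotone in $x$. Thus $\eta^*$ is Borel and has zero regret.

Fix $\bar\eta$, $a$ and $T$. Apply (13) under $\mathbb E^a$ between consecutive observations and add the increments. Their partial sums are bounded by a constant times $1+T+N_T$, so the total has mean zero. At an observation, $\Phi(X)$ jumps by

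$$\mathcal R(X_{\tau_j-},\eta_j)-\Gamma(\eta_j)-r(X_{\tau_j-}).$$

Since $N$ has intensity $\Lambda a_t$, the expectation in (2) equals

$$HT+\Phi(x)-\mathbb E^a\Phi(X_T)+\mathbb E^a\sum_{\tau_j\le T}\mathcal R(X_{\tau_j-},\eta_j)-\mathbb E^a\int_0^Te_t\,dt, \tag{15}$$

where

$$e_t=\Lambda a_tr(X_{t-})+\frac\Lambda\gamma(a_t\ln a_t-a_t+1)-F(r(X_{t-})),$$

and $e_t=0$ if $\gamma=0$. Minimizing over $a_t$ shows that $e_t\ge0$, with equality at $a_t^*$. Since $\Phi$ is bounded, dividing (15) by $T$ proves both inequalities.

Now let $\gamma=0$, and let $O$ be the set on which the regret of $\eta$ has a positive lower bound. The expected sum in (15) is $\Lambda\int_0^T\mathbb E\mathcal R(X_t,\eta(X_t))dt$. It suffices to bound $\mathbb P(X_t\in O)$ away from zero for $t\ge2$.

Fix $\delta\in(0,1)$. With a positive probability independent of $t$, there is no observation in $(t-1-\delta,t-\delta]$ and $L$ increases by at least 1 there. Then $X_{t-\delta}=0$.

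If $O=\{0\}$, require in addition that there be no observation in $(t-\delta,t]$. Otherwise, choose $\delta$ small and a non-empty open interval $O'\subset(0,\infty)$ such that

$$\eta(0)-O'-[0,\delta\max S]\subset O .$$

Require exactly one observation $\tau$ in $(t-\delta,t]$, with $L_t-L_\tau\in O'$. In either case the additional event is independent of the first, has a positive probability not depending on $t$, and forces $X_t\in O$. □

### A.4 Proof of Proposition 3

We use an elementary fact: a non-increasing function $p$ on an interval is convex if and only if $p(s)+ts$ is quasi-convex for every $t>0$. For the non-trivial direction, take $t\ge0$ to be minus the slope of a chord. The case $t=0$ follows from monotonicity. Below, $Q$ denotes the function in (Q\*), which is continuous on $(b,1]$.

**Case I.** The function $k$ is continuous and strictly decreasing on $(0,1]$, so $m=p(k)$ with $p$ continuous and non-increasing. Thus (Q) is equivalent to convexity of $p$. This is equivalent to (C), because $m'/n=-p'(k)$. Under (C), almost everywhere on $(b,1)$,

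$$\frac{Q'(x)}{n(x)}=\frac{m'(x)}{n(x)}-\int_0^b\frac{n(x-y)}{n(x)}w(y)\,dy .$$

Log-convexity makes $n(x-y)/n(x)$ non-increasing in $x$. The right-hand side is therefore non-decreasing, and $Q$ is quasi-convex.

**Case II.** Assume (Q) and let $z_0=\sup\{x\le1:k(x)>0\}>0$. On $(0,z_0]$, the function $m$ is continuous and strictly increasing, so $k=p(m)$ with $p$ convex. Hence $k$ is locally Lipschitz on $(0,z_0)$. Since $m'=k$, the derivative $(\ln k)'=p'(m)$ is non-decreasing there.

A convex function is bounded below on a bounded interval, and $k$ is left-continuous, so $k(z_0)>0$. If $z_0<1$, then $k(1)=0$ and $m(1)=m(z_0)$. For large $\theta$, the function $k+\theta m$ is then larger at $z_0$ than at both $z_0/2$ and 1, contradicting (Q). Thus $z_0=1$ and (C) holds.

Conversely, assume (C). Then $-k'=\sigma k$ almost everywhere, with $\sigma\ge0$ non-increasing. Both

$$\frac{(k+\theta m)'}{k}=\theta-\sigma\qquad\text{and}\qquad\frac{Q'(x)}{k(x)}=1-\int_0^b\sigma(x-y)\frac{k(x-y)}{k(x)}w(y)\,dy$$

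are non-decreasing. This gives (Q) and (Q\*). □

### A.5 Proof of Proposition 4

We first prove that $V$ is quasi-convex. Adding $\varepsilon$ to $S$ preserves (M) and (Q\*), and limits preserve quasi-convexity. By (14), we may therefore assume $\min S>0$. Then $V\in C^1(D)$ by **Lemma 1(d)**, and

$$\mathcal AV+H+F(r)=cm\quad\text{on }(0,\ell]. \tag{16}$$

By the definition of $\hat x$, we have $r=W^+$ on $[0,\hat x]$. If $\hat x>0$, apply **Lemma 3** on this interval with $b_0=0$ and $f_0(s)=H+F(s-V(\hat x)-d)$. It shows that $V$ is quasi-convex on $[0,\hat x]$, which settles the case $\hat x=\ell$.

It remains to treat $\Xi_3$ with $\hat x<\ell$. Since $\hat x$ is a minimizer, $V$ is non-increasing on $[0,\hat x]$. Also

$$r(x)=\Big(V(x)-\min_{[x,\ell]}V-d\Big)^+$$

vanishes near $\hat x$. By **Lemma 1(d)**, there is $\tilde V\in C^1(D)$ with $\tilde V(0)=0$ and

$$\mathcal A\tilde V+H+F(r)\chi_{[0,\hat x]}=cm\quad\text{on }(0,\ell].$$

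By uniqueness in that lemma, $\tilde V=V$ on $[0,\hat x+\delta]$ for some $\delta>0$.

Apply **Lemma 3** to $\tilde V$ with $b_0=\hat x$ and $f_0\equiv H$. Because $\hat x$ is the largest minimizer of $V$, we have $\tilde V>\tilde V(\hat x)$ on $(\hat x,\hat x+\delta]$. Hence $\tilde V$ is non-decreasing on $[\hat x,\ell]$. It follows that $\tilde\Phi=\tilde V-cx$ satisfies $\tilde\Phi-\mathcal M\tilde\Phi=r\chi_{[0,\hat x]}$, so $(H,\tilde\Phi)$ solves (4) point-wise. **Proposition 1** gives $\tilde V=V$, and $V$ is quasi-convex.

Return to general $S$. Quasi-convexity and $W(\hat x)=-d<0$ show that $W$ is positive and non-increasing on $[0,\bar x)$ and non-positive on $[\bar x,\hat x]$. For $\Xi_3$, the function $V$ is non-decreasing on $[\hat x,\ell]$, so $r=0$ there. This proves the description of $r$. If $\bar x>0$, then $W(\bar x)=0$. The stated policies therefore have zero regret, and **Proposition 2** applies. □

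### A.6 Proof of Proposition 5

We first record an identity for $\gamma=0$. By (11), $x=\mathbb EY^x_{\tau_1}+Pm(x)/\Lambda$. Suppose that $W-\Phi-cx$ is constant and that $\Phi-\mathcal M\Phi=W^+$ on $[0,b]$. Then, on that interval, $\mathcal T\Phi=\Phi+h/\Lambda$ is equivalent to

$$W=(G-h)/\Lambda-P(W^-). \tag{17}$$

We construct a solution of (17) on $[0,1]$ with at least three sign changes, and then choose $\ell$ and $d$. Write $G_c=P\chi_0+cPm$ to display the dependence on $c$. By order preservation and (M), $P\chi_0$ is non-increasing, and $Pm$ is non-negative and non-decreasing.

**Step 1: choice of $\Lambda$.** There are $\theta>0$ and $0<x_0<x_1<x_2\le1$ such that $k+\theta m$ is larger at $x_1$ than at both $x_0$ and $x_2$. By left-continuity, we may assume that these points are not atoms of $\nu$. We have

$$\mathbb P(L_t\ge x)\le\mathbb P(Y_t^x=0)\le\mathbb P(L_t\ge x-t\max S).$$

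Therefore $t^{-1}\mathbb P(Y_t^{x_i}=0)$ is bounded and tends to $k(x_i)$ as $t\downarrow0$. Dominated convergence gives $\Lambda P\chi_0(x_i)\to k(x_i)$ and $Pm(x_i)\to m(x_i)$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that, with $c_1=\theta/\Lambda$,

$$\max\{G_{c_1}(x_0),G_{c_1}(x_2)\}<G_{c_1}(x_1)<1 .$$

**Step 2: choice of $c$.** The function $\Delta(c)=G_c(x_1)-\min_{[0,x_1]}G_c$ is continuous, with $\Delta(0)=0<\Delta(c_1)$. Choose $c\in(0,c_1]$ such that

$$0<\Delta(c)<G_{c_1}(x_1)-G_{c_1}(x_2)\le G_c(x_1)-G_c(x_2).$$

Let $y_0$ minimize $G=G_c$ on $[0,x_1]$, and set $h_0=G(y_0)$. Then

$$G(x_2)<h_0<G(x_1)<1=G(0),\qquad 0<y_0<x_1 .$$

**Step 3: construction of $W$.** Let $h=h_0+\delta<1$ with $\delta>0$. The right-hand side of (17) preserves the set $\{W\in C([0,1]):W(0)=(1-h)/\Lambda\}$. On this set $W^-(0)=0$, so the map is a contraction by (10). Its fixed point satisfies

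$$\max_{[0,x_1]}W^-\le\frac\delta\Lambda+(1-\rho)\max_{[0,x_1]}W^-,\qquad\text{so}\qquad\max_{[0,x_1]}W^-\le\frac\delta{\rho\Lambda}.$$

For small $\delta$, equation (17) now gives

$$W(0)>0,\qquad W(y_0)<0,\qquad W(x_1)>0,\qquad W(x_2)\le\frac{G(x_2)-h_0}\Lambda<\min_{[0,x_1]}W .$$

**Step 4: choice of $\ell$ and $d$.** Let $\ell$ be the smallest minimizer of $W$ on $[0,1]$, and set $d=-W(\ell)$. Then $\ell>x_1$ and $d>0$. On $[0,\ell]$, the function $\Phi=W-W(0)-cx$ satisfies $\Phi-\mathcal M\Phi=W^+$ for both $\Xi_1$ and $\Xi_3$. By (17), $(h,\Phi)$ is the solution of (4). The regrets are

$$\mathcal R(x,0)=W^+(x),\qquad\mathcal R(x,y-x)=W(y)-W(\ell)+W^-(x)\quad(y>x).$$

A threshold policy has positive regret at 0 unless $\eta(0)=\ell$. Suppose that $\eta(0)=\ell$. If its threshold exceeds $y_0$, it replenishes near $y_0$, where $W<0$. Otherwise it waits near $x_1$, where $W>0$. In every case, **Proposition 2** shows that it is not optimal. □

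### A.7 Proof of Proposition 6

If $\bar x=0$, then $r\equiv0$. Hence $H=1=G(0)$, $\Phi=-U$, and $J(0)-d=W(0)\le0$. This gives (8).

Suppose $\bar x>0$. On $[0,\bar x]$ we have $W^-=0$, so (17) reads $W=(G-H)/\Lambda$. Thus $H=G(\bar x)$, the function $G$ is non-increasing on $[0,\bar x]$, and $G>H$ on $[0,\bar x)$. In particular, $H<1$. Moreover, $H+\Lambda r=G(\cdot\wedge\bar x)$, so (5) gives the formula for $\Phi$.

The identity $(1-H)/\Lambda=W(0)=-V(\hat x)-d$ now becomes $J(\bar x)=d$. For $b<\bar x$, we have $G(\cdot\wedge b)\ge G(\cdot\wedge\bar x)$ and $G(b)>G(\bar x)$, so $J(b)>d$. This proves (8). In both cases the function maximized in $J(\bar x)$ is $-V$, so $\hat x$ attains the maximum. The criterion for $H<1$ follows from $J(0)=\max_{y\in E}\{U(y)-cy\}$.

In the stable case, $k(x)=\lambda x^{-\alpha}/\alpha$, and (3) gives

$$\mathcal Ax^s=\omega(s)x^{s-\alpha}\quad(x>0,\ s>0).$$

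Since $\omega(s)\to\infty$ as $s\to\infty$, both power series in $x^\alpha$ appearing in (9) are entire, and $\mathcal A$ can be applied term by term. Their sum $\tilde G$ belongs to $C(D)\cap C^1((0,\ell])$ and satisfies $\Lambda\tilde G+\mathcal A\tilde G=\Lambda(\chi_0+cm)$ on $D$. **Lemma 1(c)** gives $\tilde G=G$.

Likewise, $v=x^{s+\alpha}$ equals $Pg/\Lambda$ with $g=\Lambda v+\mathcal Av\in\mathcal G$. Stopping the martingale of **Lemma 1(b)** at $\zeta^x$ gives $v=\mathcal U[\mathcal Av]$, which is the second formula in (9). □

### A.8 Proof of Proposition 7

Let $\Lambda_1\ge\Lambda_2$ and $\gamma_1\le\gamma_2$, and index the two problems accordingly. Since $F_2\le F_1$, the first solution is a sub-solution of the second equation. Hence $H_1\le H_2$.

For the thresholds, it suffices to prove $W_1^+\le W_2^+$. By (14), we may assume $\min S>0$. Then $u=W_2-W_1\in C^1(D)$ satisfies $u(\ell)=0$ and

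$$\mathcal Au+f(x,u)=0\ \text{ on }D,\qquad f(x,s)=H_2-H_1+F_2(W_1(x)+s)-F_1(W_1(x)).$$

The function $f$ is non-decreasing in $s$. For $w>0$ and $s\ge0$ we have $F_2'(w+s)\le F_1'(w)$, and $W_1^+$ is non-increasing by **Proposition 4**. Therefore $f(\cdot,0)$ is non-decreasing on $D$, and $f(\cdot,s)$ is non-decreasing on $[0,\bar x_1]$ for every $s\ge0$.

Suppose that $b=\inf\{x\in D:u(x)<0\}<\bar x_1$. Then $u(b)\le0$. Set $v=u(\cdot\vee b)$. We claim that

$$\mathcal Av(x)+f(x,v(x))\le f(b,0)\quad\text{on }(b,\ell]. \tag{18}$$

If $b=0$, the left-hand side equals $0=f(0,u(0))\le f(0,0)$. If $b>0$, then $u\ge0$ on $[0,b]$ and $u(b)=0$. **Lemma 2(a)**, applied with $f(x,s^+)$, shows that $u$ is non-increasing on $[0,b]$. The left-hand side of (18) then equals

$$\int_0^bk(x-y)|u'(y)|\,dy\le\int_0^bk(b-y)|u'(y)|\,dy\le-\mathcal Au(b)=f(b,0),$$

which proves the claim.

Since $v(b)\le0=v(\ell)$, we have $\max v\ge0$, and the largest maximizer $x^*$ of $v$ exceeds $b$. At any maximizer $x>b$, we have $f(x,v(x))\ge f(b,0)$, so (18) gives $\mathcal Av(x)\le0$. The drift term and the jump integrand in (3) are non-negative at such a point. Hence $v(x-z)=v(x)$ for every $z$ in the support of $\nu$.

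By (A1), this support contains arbitrarily small positive numbers. Iterating from $x^*$ and using continuity, we find that $v$ is constant on $[b,x^*]$. Thus $\max v=v(b)\le0$, so $x^*=\ell$ and $u=0$ on $[b,\ell]$. This contradicts the definition of $b$. Therefore $W_2\ge W_1$ on $[0,\bar x_1)$, which gives $W_1^+\le W_2^+$. □
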